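# Sharp Gaussian and Bootstrap Approximation for Matching Estimators When Overlap Is Weak or Absent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of matches $M$ and the overlap parameter $\eta$ jointly govern the Gaussian approximation of bias-corrected matching estimators of the Average Treatment Effect (ATE). The bias correction is either exact or fitted by least squares in a polynomial model. With $n$ observations and $m$ covariates, the worst-case Kolmogorov error is of exact order $N^{-1/2}$, where

$$N=\max\Big\{1,\ n\eta^2,\ (n\eta^2M^2)^{1/3},\ M\eta^{\frac{m-1}{2m}},\ M(M/n)^{\frac{m-1}{m+1}}\Big\}.$$

The same rate is sharp for the Gaussian multiplier bootstrap. Additional matches therefore substitute for overlap. With no overlap assumption, the estimators are uniformly asymptotically normal if and only if $M/n^{(m-1)/(2m)}\to\infty$. The proofs rest on a reverse Hölder inequality for matching weights and on a convex-geometric bound for unions of nearest neighbor balls.

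## 1. Introduction

A matching estimator fills in each unobserved potential outcome by averaging over the $M$ closest units of the other treatment group. It is a weighted sum of the outcomes, and the weight of a unit records how often it serves as a match. Where one group is scarce, a few of its members can receive very large weights. The usual protection is *overlap*: the propensity score is assumed to lie in $[\eta,1-\eta]$.

For fixed $\eta>0$, asymptotic normality was established by Abadie and Imbens (2006, 2011) and Chen and Han (2024) for fixed $M$, and by Lin, Ding and Han (2023) for diverging $M$. Shi, Bhattacharjee, Balasubramanian and Polonik (2024) gave the first Gaussian and bootstrap approximation bounds that track both $M$ and $\eta$. They assume $n\eta^2\gtrsim1$. For the standardized leading term of the estimator, with $4+p$ moments and $p\le1$, their bound has order $(M/\eta)^{40/(8+p)}n^{-1/2}$. In that bound, many matches and poor overlap compound each other.

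We ask whether the opposite is true. *Can matches compensate for a lack of overlap, and if so, how many are needed?*

Theorems 5.1 and 5.2 answer this with upper and lower bounds that agree up to constants, simultaneously in $n$, $M$ and $\eta\in[0,1/2]$. The effective sample size $N$ is nondecreasing in $M$. Uniform asymptotic normality holds exactly when

$$M\gg\min\Big\{\frac1{\eta\sqrt n},\ \eta^{-\frac{m-1}{2m}},\ n^{\frac{m-1}{2m}}\Big\}.$$

If the propensity score may vanish, the requirement is $M\to\infty$ for one covariate, $M\gg n^{1/4}$ for two, and $M\gg n^{1/3}$ for three. Theorem 6.1 gives the corresponding result for the multiplier bootstrap.

The exponent has a geometric source. Suppose a region contains almost no treated units. A stray treated unit inside it is matched to a fixed fraction of the controls there. Gaussian behavior survives only if the *other* matches of these controls contribute enough variance to mask that unit. Those matches lie in a thin layer around the region, and convexity limits how many distinct units they can be. The limit has the exponent $(m-1)/(m+1)$ known from convex approximation and random polytopes (Dudley, 1974; Bárány and Larman, 1988; Brunel, 2017).

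The closest work on matching under weak overlap is Armstrong and Kolesár (2021, Section 4.3 of the arXiv version). For fixed $M$, they give a sufficient condition for asymptotic normality and an example in which it fails. Khan and Tamer (2010) and Rothe (2017) describe the general difficulties caused by limited overlap. Ma and Wang (2020) and Dorn (2025) restore normality of weighting estimators by thresholding the propensity score. Viel (2026) bounds the mean squared error of matching under integrability conditions on the density ratio. To our knowledge, neither the trade-off between $M$ and $\eta$ nor a central limit theorem for matching that is uniform without overlap has appeared before.

## 2. Notation

- $B(x,r)$ is the closed Euclidean ball in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\#$ for cardinality.
- $\mathsf d_K(Z_1,Z_2)=\sup_t|\mathbb P(Z_1\le t)-\mathbb P(Z_2\le t)|$, and $\mathcal N(0,\sigma^2)$ is a centered normal variable.
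- $\theta:=\frac{m-1}{m+1}$ and $\beta:=\frac{m-1}{2m}$, so that $\beta(1+\theta)=\theta$. We use the conventions $1/0=\infty$ and $0^0=1$.
- Constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\mathbb X,g_{\min},g_{\max},\Lambda$ and $q$, introduced below. They never depend on $n$, $M$, $\eta$ or the propensity score.

## 3. Matching-based estimators

We observe i.i.d. copies $(X_i,D_i,Y_i)$, $i\le n$, of $(X,D,Y)$, where $D\in\{0,1\}$ is the treatment label and $Y=Y(D)$. For $\omega\in\{0,1\}$ let $\mu_\omega(x)=\mathbb E[Y(\omega)\mid X=x]$. Put $\tau(x)=\mu_1(x)-\mu_0(x)$ and $\varepsilon=Y-\mu_D(X)$. The ATE is $\tau=\mathbb E\tau(X)$. We call $(X_i,D_i)_{i\le n}$ the *design*.

Let $\mathcal J(a)$ consist of the $M$ units with label $1-D_a$ that are closest to $X_a$, or of all such units if there are fewer than $M$. Ties have probability zero under our assumptions. Define

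$$K_i:=\#\{a:i\in\mathcal J(a)\},\qquad W_i:=1+K_i/M .$$

Then $\sum_iW_i\le2n$. The bias-corrected estimator of Abadie and Imbens (2011), in the form used by Shi et al. (2024), is

$$\hat\tau:=\frac1n\sum_{i=1}^n\Big\{\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2D_i-1)W_i\big(Y_i-\hat\mu_{D_i}(X_i)\big)\Big\}.$$

All our results hold in each of the following two cases.

### 3.1. Oracle correction

Here $\hat\mu_\omega=\mu_\omega$, so $\hat\tau$ is the leading term called $E_n$ by Shi et al. (2024). We put $\widetilde W_i:=W_i$.

### 3.2. Least squares correction

Let $\psi(x)$ be the vector of monomials of degree at most $q$, including the constant, and let $\psi_i=\psi(X_i)$. Here $\hat\mu_\omega$ is the least squares fit of $Y$ on $\psi(X)$ in group $\omega$. Set

$$\hat\Sigma_\omega:=\frac1n\sum_{D_i=\omega}\psi_i\psi_i^\top,\qquad \hat\delta_\omega:=\frac1n\sum_{i=1}^n\psi_i-\frac1n\sum_{D_i=\omega}W_i\psi_i,\qquad\hat\gamma_\omega:=\hat\Sigma_\omega^{-1}\hat\delta_\omega,$$

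using pseudo-inverses when necessary. With $\widetilde W_i:=W_i+\psi_i^\top\hat\gamma_{D_i}$, we have $\hat\tau=n^{-1}\sum_i(2D_i-1)\widetilde W_iY_i$. See Chattopadhyay and Zubizarreta (2023) on such implied weights.

If both $\hat\Sigma_\omega$ are invertible, then $\sum_{D_i=\omega}\widetilde W_i\psi_i=\sum_{i=1}^n\psi_i$. If the regression model is also correct, this gives

$$n(\hat\tau-\tau)=\sum_{i=1}^n(\tau(X_i)-\tau)+\sum_{i=1}^n(2D_i-1)\widetilde W_i\varepsilon_i. \tag{3.1}$$

In the oracle case (3.1) always holds.

## 4. Assumptions

**Assumption set A** (Data distribution)

1. The support $\mathbb X\subset\mathbb R^m$ of $X$ is compact and convex, with nonempty interior.
2. $X$ has a density $g$ with $0<g_{\min}\le g\le g_{\max}<\infty$ on $\mathbb X$.
3. Given $X$, the label $D$ is independent of $(Y(0),Y(1))$. The propensity score $e(x)=\mathbb P(D=1\mid X=x)$ lies in $[\eta,1-\eta]$, where $\eta\in[0,1/2]$.
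4. $n\,\mathbb P(D=\omega)\ge M$ for $\omega=0,1$.

**Assumption set B** (Regression functions). For a fixed $\Lambda\ge9$:

1. $|\mu_\omega|\le\Lambda$ on $\mathbb X$.
2. $\mathbb E[\varepsilon^2\mid X,D]\ge1/\Lambda$ and $\mathbb E[\varepsilon^4\mid X,D]\le\Lambda$.
3. In the least squares case only, $\mu_\omega$ is a polynomial of degree at most $q$ and $\mathbb P(D=\omega)\ge1/\Lambda$, for $\omega=0,1$.

Let $\mathcal P(n,M,\eta)$ be the class of distributions satisfying A and B.

**Remark 4.1.** The value $\eta=0$ is allowed, and $e$ need only be measurable. When $e$ equals $0$ or $1$ on a set of positive measure, it is B.3 that identifies $\tau$. Unlike Shi et al. (2024), we place no further conditions on the densities of $X$ given $D$. We do require a lower bound on the conditional variance, which they avoid. We do not treat nonparametric estimates of $\mu_\omega$.

## 5. Main results

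Define the *effective sample size*

$$N:=\max\big\{1,\ n\eta^2,\ (n\eta^2M^2)^{1/3},\ M\eta^\beta,\ M(M/n)^\theta\big\}.$$

### 5.1. Rates of Gaussian approximation

**Theorem 5.1** (Upper bound). *For every distribution in $\mathcal P(n,M,\eta)$ there is a nonrandom $\sigma_n>0$ such that*

$$\mathsf d_K\big(\hat\tau-\tau,\ \mathcal N(0,\sigma_n^2)\big)\le CN^{-1/2}.$$

*In the oracle case $\sigma_n^2=\operatorname{Var}\hat\tau$.*

We use a finite-sample variance because the semiparametric efficiency bound may be infinite.

**Theorem 5.2** (Lower bound). *There are $c_0,c>0$ with the following property. For all $1\le M\le c_0n$, all $\eta\in[0,1/2]$ and every density $g$ satisfying A.2, some distribution in $\mathcal P(n,M,\eta)$ with covariate density $g$ satisfies*

$$\mathbb P(\hat\tau>\tau)\ge\tfrac12+cN^{-1/2}.$$

Thus $\hat\tau-\tau$ is at Kolmogorov distance at least $cN^{-1/2}$ from every law symmetric about zero. This remains true after division by any positive, data-dependent standard error. The distributions we construct have $\mu_0=\mu_1=0$, so the oracle case of Theorem 5.2 also covers the uncorrected matching estimator.

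### 5.2. The critical number of matches

**Corollary 5.1.** *Let $M=M_n\le c_0n$ and $\eta=\eta_n$. Then*

$$\sup_{\mathcal P(n,M,\eta)}\ \inf_{\sigma>0}\ \mathsf d_K\big(\hat\tau-\tau,\mathcal N(0,\sigma^2)\big)\asymp N^{-1/2}.$$

*This tends to zero if and only if*

$$M\big/\min\{(\eta\sqrt n)^{-1},\ \eta^{-\beta},\ n^\beta\}\to\infty .$$

The last assertion follows from $n\eta^2\le n\eta^2M^2$ and $M(M/n)^\theta=(M/n^\beta)^{1+\theta}$. For $\eta\asymp n^{-a}$ it reads as follows.

| Overlap | Necessary and sufficient condition |
|---|---|
| $a<1/2$ | none |
| $1/2\le a\le m/(m+1)$ | $M\gg n^{a-1/2}$ |
| $m/(m+1)\le a\le1$ | $M\gg n^{a(m-1)/(2m)}$ |
| $a\ge1$, or $\eta=0$ | $M\gg n^{(m-1)/(2m)}$ |

**Remark 5.1** (The role of $M$). If $M\le n\eta^2$, the rate is $(\eta\sqrt n)^{-1}$ and does not depend on $M$. For larger $M$ it improves. In particular, for fixed $\eta>0$ the rate is $n^{-1/2}$ for every admissible $M$.

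**Remark 5.2** (The worst case). The extremal propensity score depends on $(n,M,\eta)$. It equals a small constant on a ball and $1/2$ elsewhere, as when treatment is withheld in a region with rare exceptions. We do not determine the threshold for classes of smooth propensity scores.

## 6. Bootstrap approximation bounds

Let $\hat d_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)$, with average $\bar d$, and let $\hat\varepsilon_i=Y_i-\hat\mu_{D_i}(X_i)$. Take standard normal multipliers $G_i,G_i'$, independent of each other and of the data, and define

$$\hat\tau^{\rm boot}:=\hat\tau+\frac1n\sum_{i=1}^n(\hat d_i-\bar d)G_i+\frac1n\sum_{i=1}^n(2D_i-1)\widetilde W_i\hat\varepsilon_iG_i' .$$

This is the multiplier bootstrap of Shi et al. (2024), with $\widetilde W_i$ in place of $W_i$ to account for the regression fit. A related scheme is due to Otsu and Rai (2017). Let $\mathsf d^{\rm boot}$ be the Kolmogorov distance between the law of $\hat\tau^{\rm boot}-\hat\tau$ given the data and the law of $\hat\tau-\tau$.

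**Theorem 6.1.** *Every distribution in $\mathcal P(n,M,\eta)$ satisfies $\mathbb E\,\mathsf d^{\rm boot}\le CN^{-1/2}$. For the distribution in Theorem 5.2, $\mathsf d^{\rm boot}\ge cN^{-1/2}$ almost surely.*

The bootstrap is therefore uniformly consistent exactly under the condition of Corollary 5.1. It needs neither $\eta$ nor an estimate of the propensity score.

## 7. Gaussian approximation through the largest matching radius

The upper bounds follow from a result that adapts to the distribution. Define

$$\nu_\omega(F):=n\,\mathbb P(X\in F,D=\omega),\qquad R_\omega(z):=\min\{r:\nu_\omega(B(z,r))=M/2\}.$$

The radius $R_\omega$ exists by A.2 and A.4, and it is $1$-Lipschitz. Put

$$R:=\max_{\omega}\max_{z\in\mathbb X}R_\omega(z),\qquad w:=\frac{nR^m}M,\qquad S:=\sum_{i=1}^nW_i^2,\qquad\bar S:=\mathbb ES\ge n .$$

Informally, $w$ is the weight a unit would receive at the location where its group is scarcest.

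**Theorem 7.1.** *Under A and B there is a nonrandom $\sigma_n>0$, equal to $(\operatorname{Var}\hat\tau)^{1/2}$ in the oracle case, such that*

$$\mathsf d_K\big(\hat\tau-\tau,\mathcal N(0,\sigma_n^2)\big)\lesssim w/\sqrt{\bar S}.$$

### 7.1. Moment bounds

Under weak overlap, $\mathbb EW_1^2$ can be far smaller than $w^2$. The estimate $\mathbb EW_1^4\lesssim w^4$ is then too crude, and we need a reverse Hölder inequality.

**Lemma 7.1.** *Under A, for $n\ge10$,*

$$\mathbb E\sum_iW_i^4\lesssim w^2\bar S,\qquad\mathbb E\sum_iW_i^3\lesssim w\bar S .$$

*Moreover, for every measurable $f$ with $|f|\le1$,*

$$\operatorname{Var}\sum_iW_i^2f(X_i,D_i)\lesssim w^2\bar S,\qquad\operatorname{Var}\sum_iW_if(X_i,D_i)\le4\bar S.$$

### 7.2. A variance lower bound

A large $w$ forces a large variance.

**Lemma 7.2.** *Under A, $1\lesssim w\lesssim\min\{1/\eta,\,n/M\}$ and*

$$\frac{\bar S}{w^2}\gtrsim\frac n{w^2}+\eta Mw+Mw^{-\theta}.$$

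The three terms come from the bulk of the sample, from the scarce units inside the largest matching ball, and from the layer around that ball. The third needs no overlap, and rests on the following geometric fact.

**Lemma 7.3.** *Let $\nu$ be a measure on $\mathbb R^m$ with density at most $\lambda$, and let $R>0$ satisfy $\lambda R^m\ge M$. Let $U$ be the union of a compact family of balls $B(z,r)$, each with $|z|\le R/4$, $3R/4\le r\le R$ and $\nu(B(z,r))\le M$. Then*

$$\nu(U)\le C_m\,M(\lambda R^m/M)^\theta .$$

## 8. Road-map for the proofs

### 8.1. Upper bounds

1. As in Abadie and Imbens (2006), we condition on the design. The last sum in (3.1) then has independent terms.
2. Lemma 7.1 bounds its Lyapunov ratio and the relative fluctuation of its conditional variance by $w/\sqrt{\bar S}$. This gives Theorem 7.1, and it also controls the bootstrap variance.
3. Lemma 7.2 eliminates $w$ and produces $N$.

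### 8.2. Lower bounds

1. For centered exponential errors, the conditional probability of $\{\hat\tau>\tau\}$ exceeds $1/2$ by a multiple of the Lyapunov ratio (Lemma A.2).
2. We make treatment rare on a ball. Tuning its radius and the propensity inside it makes the expected Lyapunov ratio at least of order $N^{-1/2}$.

## Appendix A. Intermediate results

### A.1. Catchment regions

Let $\Delta=\operatorname{diam}\mathbb X$. Shrinking $\mathbb X$ towards $z$ shows that

$$|B(z,r)\cap\mathbb X|\ge(r/\Delta)^m|\mathbb X|\qquad(z\in\mathbb X,\ r\le\Delta).\tag{A.1}$$

Fix $x\in\mathbb X$ and a label $\omega$. Write $\mathbb E_{x,\omega}$ for expectation given $(X_1,D_1)=(x,\omega)$. For a finite set $\Pi\subset\mathbb X$ define

$$A(\Pi):=\{z\in\mathbb X:\#(\Pi\cap B(z,|z-x|))<M\}.$$

If $\Pi$ consists of the locations of the other units with label $\omega$, then $K_1$ counts the units with label $1-\omega$ in $A(\Pi)$.

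The set $A(\Pi)$ decreases as $\Pi$ grows. It is star-shaped about $x$, because the balls $B(z,|z-x|)$ shrink as $z$ moves straight towards $x$. Finally, $A(\Pi)\cap B(x,s)$ depends only on $\Pi\cap B(x,2s)$.

Let $\Pi_k$ be the set of locations with label $\omega$ among $k$ i.i.d. units. For $k\ge n/2$ and a Borel set $F$, the count $\#(\Pi_k\cap F)$ is binomial with mean at least $\nu_\omega(F)/2$. Since $1-\exp(-1/M)\ge1/(2M)$,

$$\mathbb P(\#(\Pi_k\cap F)\le M)\le\mathbb E\exp\Big(1-\frac{\#(\Pi_k\cap F)}M\Big)\le\exp\Big(1-\frac{\nu_\omega(F)}{4M}\Big).\tag{A.2}$$

For $z\in\mathbb X$ and $r\le\Delta$, the set $\mathbb X$ contains a segment of length $r/2$ starting at $z$. Hence $B(z,r)$ contains $\lfloor r/(4R)\rfloor$ balls of radius $R$ with centers in $\mathbb X$ and disjoint interiors. Each has $\nu_\omega$-mass at least $M/2$. So (A.2) gives

$$\mathbb P(\#(\Pi_k\cap B(z,r))\le M)\le C\exp(-cr/R).\tag{A.3}$$

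**Lemma A.1.** *Let $Q_\omega(x,z):=\exp\{-\nu_\omega(B(z,|z-x|))/(8M)\}$. Then*

$$\mathbb E_{x,\omega}K_1\ge\tfrac14\,\nu_{1-\omega}\{z:\nu_\omega(B(z,|z-x|))\le M/2\},\tag{A.4}$$

*and, for $n\ge6$,*

$$\mathbb E_{x,\omega}K_1(K_1-1)\le3\Big(\int Q_\omega(x,z)\,\nu_{1-\omega}(dz)\Big)^2.\tag{A.5}$$

*Proof.* Summing over units, and over ordered pairs of units, gives

$$\mathbb E_{x,\omega}K_1=\frac{n-1}n\,\mathbb E\,\nu_{1-\omega}(A(\Pi_{n-1}))$$

and

$$\mathbb E_{x,\omega}K_1(K_1-1)=\frac{(n-1)(n-2)}{n^2}\,\mathbb E\big[\nu_{1-\omega}(A(\Pi_{n-3}))^2\big].\tag{A.6}$$

If $z\in\mathbb X$ and $\nu_\omega(B(z,|z-x|))\le M/2$, Markov's inequality gives $\mathbb P(z\in A(\Pi_{n-1}))\ge1/2$. As $n\ge2M\ge2$, this proves (A.4).

For a finite measure $\nu$ and a random set $A$, Minkowski's inequality gives

$$\big(\mathbb E[\nu(A)^2]\big)^{1/2}\le\int\mathbb P(z\in A)^{1/2}\,\nu(dz).\tag{A.7}$$

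Together with (A.2) and (A.6), this proves (A.5). ∎

### A.2. Proof of Lemma 7.1

Call $z\in\mathbb X$ *sparse* if $\#(\Pi\cap B(z,|z-x|/4))\le M$, and set

$$\varrho(\Pi):=\sup\{|z-x|:z\text{ is sparse}\}.$$

This serves as a radius of stabilization. Every point of $A(\Pi)$ is sparse, so $A(\Pi)\subset B(x,\varrho(\Pi))$.

With $(x,\omega)=(X_1,D_1)$ and $\Pi$ formed by the other units with label $\omega$, define

$$H_1:=1+K_1'/M,\qquad K_1':=\#\{a:D_a\ne\omega,\ |X_a-x|\le8\varrho(\Pi)\}.$$

Then $W_1\le H_1$. Steps 1–3 prove that

$$\mathbb E[W_1^2H_1^2]\lesssim w^2\,\mathbb EW_1^2.\tag{A.8}$$

This gives the fourth moment bound, and the third moment bound follows by Cauchy–Schwarz. For $n-5\le k\le n-1$, write

$$A_k=A(\Pi_k),\qquad\varrho_k=\varrho(\Pi_k),\qquad a_k=\mathbb E(M+n|A_k|)^2 .$$

**Step 1: separating the catchment volume from the radius.** We claim that

$$\mathbb E\big[(M+n|A_k|)^2(M+n\varrho_k^m)^2\big]\lesssim(Mw)^2a_k.\tag{A.9}$$

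Let $F_s$ be the event that $\#(\Pi_k\cap B(z,s/4))\le M$ for some $z\in\mathbb X$ with $s<|z-x|\le2s$. It is empty for $s\ge\Delta$. For $s<\Delta$, take an $(s/8)$-net of $\mathbb X\cap B(x,2s)$ with at most $C$ points. Applying (A.3) to the balls of radius $s/8$ around these points gives $\mathbb P(F_s)\le C\exp(-cs/R)$.

On $\{s<\varrho_k\le2s\}$, the event $F_s$ occurs and $A_k\subset B(x,2s)$. Since $A_k$ is star-shaped, it follows that

$$|A_k|\le8^m|A_k\cap B(x,s/4)|.\tag{A.10}$$

Now $(M+n|A_k\cap B(x,s/4)|)^2$ is a decreasing function of $\Pi_k\cap B(x,s/2)$. The indicator of $F_s$ is a decreasing function of $\Pi_k\setminus B(x,s/2)$.

These two variables have nonpositive covariance, by the usual negative association argument (Joag-Dev and Proschan, 1983). Indeed, they are independent given the number of units in $B(x,s/2)$, and their conditional means are monotone in that number in opposite directions. Therefore

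$$\mathbb E\big[(M+n|A_k|)^2\,\mathbf 1\{s<\varrho_k\le2s\}\big]\le Ca_k\exp(-cs/R).$$

We have $M\lesssim nR^m=Mw$, since a ball of radius $R$ centered in $\mathbb X$ has $\nu_\omega$-mass at least $M/2$. Splitting into $\{\varrho_k\le R\}$ and the scales $s=2^jR$, $j\ge0$, proves (A.9).

**Step 2: comparing the volume with the weight.** We claim that

$$a_k\lesssim M^2\,\mathbb E_{x,\omega}W_1^2.\tag{A.11}$$

Some point of $\mathbb X$ is at distance at least $\Delta/2$ from $x$. By (A.1), an additional unit therefore falls outside $B(x,\Delta/4)$ with probability at least $c$. It then leaves $A_k\cap B(x,\Delta/8)$ unchanged. Inequality (A.10) always holds with $s=\Delta/2$, so $a_k\lesssim a_{k+1}\le a_k$. It thus suffices to treat $k=n-3$.

We have $g_{\min}n|A_k|\le\nu_{1-\omega}(A_k)+\nu_\omega(A_k)$. By (A.6), the first term has second moment $\lesssim\mathbb E_{x,\omega}K_1^2$.

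For the second term we use the cones of Stone (1977). Cover $\mathbb R^m$ by $C$ cones $\Gamma$ with apex $x$ and angular diameter at most $\pi/3$. For $z\in\Gamma$, the ball $B(z,|z-x|)$ contains $\Gamma\cap B(x,|z-x|)$. Let $t(z)$ be the $\nu_\omega$-mass of the latter set. The map $t$ sends $\nu_\omega|_\Gamma$ to Lebesgue measure on $[0,\nu_\omega(\Gamma)]$. By (A.2) and (A.7),

$$\big(\mathbb E[\nu_\omega(A_k\cap\Gamma)^2]\big)^{1/2}\le2\int_0^\infty\exp(-t/(8M))\,dt=16M.$$

This proves (A.11).

**Step 3: from volumes to counts.** For $0\le i,j\le2$, expand $K_1^i(K_1')^j$ as a sum over tuples of units. Consider the tuples with $i'\le i$ distinct indices from the first factor and $j'\le j$ further distinct indices from the second.

A tuple contributes only if these $i'+j'$ units have label $1-\omega$. In that case $\Pi$ is formed from the remaining $k=n-1-i'-j'$ units. Conditioning on those remaining units bounds the total contribution by

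$$C\,\mathbb E\big[(n|A_k|)^{i'}(n\varrho_k^m)^{j'}\big].$$

Since $M\ge1$, we obtain

$$M^4\,\mathbb E_{x,\omega}[W_1^2H_1^2]\lesssim\max_{n-5\le k\le n-1}\mathbb E\big[(M+n|A_k|)^2(M+n\varrho_k^m)^2\big].$$

Now (A.9) and (A.11) give (A.8).

**Step 4: deleting a unit.** Deleting unit 1 has three effects:

- the weight $W_1$ disappears;
- each $W_j$ with $j\in\mathcal J(1)$ drops by $1/M$;
- the weights of other units with label $\omega$ rise, by at most $K_1/M$ in total.

We show that each weight that rises is afterwards at most $H_1$. Write $\varrho=\varrho(\Pi)$. If $W_j$ rises, then $X_j$ is the $M$-th closest point of $\Pi$ to some $X_a\in B(x,\varrho)$. With $d=|X_j-x|$, the ball $B(x,d-2\varrho)$ therefore contains at most $M$ points of $\Pi$.

Suppose $d>6\varrho$. That ball then contains $B(z,d/8)$, where $z=(x+X_j)/2$. So $z$ is sparse and $d\le2\varrho$, a contradiction. Hence $d\le6\varrho$.

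Next let $a'$ be any unit that has $j$ as a match after the deletion. If $|X_{a'}-x|>8\varrho$, then $|X_{a'}-X_j|\ge|X_{a'}-x|/4$. This makes $X_{a'}$ sparse, again a contradiction. Hence $a'$ is counted by $K_1'$, as required.

It follows that the deletion changes $\sum_iW_i^2f(X_i,D_i)$ by at most

$$3W_1H_1+\frac2M\sum_{j\in\mathcal J(1)}W_j,$$

and changes $\sum_iW_if(X_i,D_i)$ by at most $2W_1$. Also,

$$\sum_l\Big(\frac1M\sum_{j\in\mathcal J(l)}W_j\Big)^2\le\sum_l\frac1M\sum_{j\in\mathcal J(l)}W_j^2\le\sum_jW_j^3\le\sum_jW_j^4 .$$

The Efron–Stein inequality states that $\operatorname{Var}T\le\sum_l\mathbb E(T-T^{(l)})^2$ whenever $T^{(l)}$ does not depend on observation $l$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With (A.8), it yields both variance bounds. ∎

### A.3. Proof of Lemma 7.3

By scaling, take $R=1$. Every ball $B=B(z,r)$ of the family contains the origin. Its radial function is the restriction to the unit sphere of

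$$t_B(u)=\langle u,z\rangle+\sqrt{r^2-|z|^2+\langle u,z\rangle^2}.$$

This function is convex and $\frac12$-Lipschitz on $\mathbb R^m$. The radial function of $U$ is $T=\max_Bt_B\le5/4$.

Let $du$ be the uniform probability measure on the sphere. For $\delta\in(0,1]$, the cap $\mathcal C_v=\{u:|u-v|\le\delta\}$ has measure $\alpha\gtrsim\delta^{m-1}$, independent of $v$. This includes $m=1$, where $\alpha=1/2$.

Write $\mathsf Af(v)$ for the average of $f$ over $\mathcal C_v$. The centroid of $\mathcal C_v$ is a multiple of $v$ within distance $\delta^2/2$ of $v$. Jensen's inequality therefore gives

$$\mathsf At_B(v)\ge t_B(v)-\delta^2/4.$$

Fix $v$, choose $B$ with $t_B(v)=T(v)$, and let $\Gamma_v$ be the cone over $\mathcal C_v$. In polar coordinates,

$$\begin{aligned}\nu(U\cap\Gamma_v)&\le\nu(B)+\lambda|(U\setminus B)\cap\Gamma_v|\\&\le M+C\lambda\alpha\,\mathsf A(T-t_B)(v)\\&\le M+C\lambda\alpha\big(\mathsf AT(v)-T(v)+\delta^2\big).\end{aligned}$$

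The last expression does not involve $B$, and we integrate it over $v$. By symmetry, $\int\mathsf AT\,dv=\int T\,dv$. The left side integrates to $\alpha\nu(U)$. Thus

$$\nu(U)\lesssim M\delta^{1-m}+\lambda\delta^2 .$$

Take $\delta=(M/\lambda)^{1/(m+1)}$. ∎

### A.4. Proof of Lemma 7.2

Choose $\omega$ and $z_0\in\mathbb X$ with $R_\omega(z_0)=R$. Then $R\le\Delta$, and (A.1) gives

$$\eta nR^m\lesssim\nu_\omega(B(z_0,R))=M/2\lesssim nR^m .$$

These facts prove the bounds on $w$. If $w$ is at most a fixed constant $w_0$, the remaining assertion follows from $\bar S\ge n\ge M$. So assume $w>w_0$, with $w_0$ large.

Let $Z=\mathbb X\cap B(z_0,R/4)$. Then $(\nu_0+\nu_1)(Z)\gtrsim Mw$ and $\nu_\omega(Z)\le M/2$. Hence

$$\nu_{1-\omega}(Z)\gtrsim Mw,\qquad\nu_\omega(Z)\gtrsim\eta Mw .$$

For $z\in Z$ put $B_z=B(z,R_\omega(z))$. Its radius lies in $[3R/4,R]$. Define

$$f(x):=\nu_{1-\omega}\{z\in Z:x\in B_z\}.$$

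By (A.4) and Jensen's inequality, $M^2\bar S\ge\frac1{16}\int f^2\,d\nu_\omega$. We bound this integral in two ways.

First, each $B_z$ contains $Z$. So $f\gtrsim Mw$ on $Z$, and

$$\int f^2\,d\nu_\omega\gtrsim(Mw)^2\,\eta Mw.$$

Second, $\int f\,d\nu_\omega=\nu_{1-\omega}(Z)M/2\gtrsim M^2w$, and $f$ vanishes outside $U=\bigcup_{z\in Z}B_z$. Lemma 7.3, with origin $z_0$ and $\lambda=ng_{\max}$, gives $\nu_\omega(U)\lesssim Mw^\theta$. By Cauchy–Schwarz,

$$\int f^2\,d\nu_\omega\gtrsim\frac{(M^2w)^2}{Mw^\theta}=(Mw)^2\,Mw^{-\theta}.$$

Dividing by $(Mw)^2$ and recalling $\bar S\ge n$ completes the proof. ∎

### A.5. Weighted sums of exponential variables

**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, let $a_j>0$, and put $L=\sum_ja_j^3/(\sum_ja_j^2)^{3/2}$. Then, for an absolute constant $c>0$,*

$$\mathbb P\Big(\sum_ja_j(1-\xi_j)>0\Big)\ge\frac12+cL .$$

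*Proof.* Normalize $\sum_ja_j^2=1$, so that $L\le1$. The characteristic function of the sum is $\rho(t)\exp(\mathrm i\Theta(t))$, where

$$\rho(t)=\prod_j(1+a_j^2t^2)^{-1/2},\qquad\Theta(t)=\sum_j(a_jt-\arctan a_jt).$$

On $(0,\infty)$, the function $\rho$ decreases and $\Theta'(t)=\sum_ja_j^3t^2/(1+a_j^2t^2)$ increases. Hence $\Psi(t):=\rho(t)/(t\Theta'(t))$ decreases to zero, and $\Psi(1)\le\Psi(1/2)/2$.

The inversion formula of Gil-Pelaez (1951) and an integration by parts give

$$\mathbb P\Big(\sum_ja_j(1-\xi_j)>0\Big)-\frac12=\frac1\pi\int_0^\infty\frac{\rho\sin\Theta}t\,dt=\frac1\pi\int_0^\infty(1-\cos\Theta)(-\Psi')\,dt .$$

The boundary term at zero vanishes because $\Psi(1-\cos\Theta)=O(t^3)$. The last integrand is nonnegative.

For $t\le1$ we have $Lt^2/2\le\Theta'(t)\le Lt^2$ and $\rho(t)\ge1/2$. Thus $\Psi(1/2)\ge4/L$, and $L/48\le\Theta\le1/3$ on $[1/2,1]$. This interval contributes at least $(1-\cos(L/48))\cdot2/L\ge cL$ to the integral. ∎

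## Appendix B. Proofs of the Gaussian approximation bounds

### B.1. Proof of Theorem 7.1

Put $\epsilon_n=w/\sqrt{\bar S}$. For $n<10$ we have $\epsilon_n\gtrsim1$ and there is nothing to prove, so let $n\ge10$. Lemma 7.1 gives $(\mathbb EW_1^2)^2\le\mathbb EW_1^4\lesssim w^2\mathbb EW_1^2$. Hence $\epsilon_n\gtrsim n^{-1/2}$.

We will use the elementary bound

$$\mathsf d_K(\mathcal N(0,a^2),\mathcal N(0,1))\le|a-1|\le|a^2-1|\qquad(a\ge0).\tag{B.1}$$

**Step 1: the conditional variance.** Let $v_i=\mathbb E[\varepsilon_i^2\mid X_i,D_i]\asymp1$ and $\widetilde V=\sum_i\widetilde W_i^2v_i$. We construct an event $\mathcal G$, determined by the design, and a number $\bar V\asymp\bar S$ with the following properties. On $\mathcal G$, identity (3.1) holds and $|\widetilde W_i|\le CW_i$. Moreover,

$$\mathbb P(\mathcal G^c)\le C\exp(-cn),\qquad\mathbb E\big[|\widetilde V-\bar V|\mathbf 1_{\mathcal G}\big]\lesssim w\sqrt{\bar S}.\tag{B.2}$$

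In the oracle case, take the sure event and $\bar V=\mathbb E\widetilde V$, and apply Lemma 7.1.

In the least squares case, let $\Sigma_\omega=\mathbb E\hat\Sigma_\omega$. For a unit vector $u$ and $t>0$,

$$u^\top\Sigma_\omega u\ge t^2\big(\Lambda^{-1}-g_{\max}|\{x\in\mathbb X:|u^\top\psi(x)|\le t\}|\big).$$

The zero set of a nonzero polynomial is null. By compactness, the volume on the right therefore tends to zero with $t$, uniformly in $u$. Hence $\Sigma_\omega\succeq c_1I$ for a constant $c_1>0$.

Let $\mathcal G=\{\|\hat\Sigma_\omega-\Sigma_\omega\|\le c_1/2\text{ for }\omega=0,1\}$. Hoeffding's inequality gives the bound on $\mathbb P(\mathcal G^c)$. Since $\sum_iW_i\le2n$, we have $|\hat\delta_\omega|\le C$. So on $\mathcal G$,

$$|\widetilde W_i-W_i|\le C|\hat\delta_{D_i}|\le C.\tag{B.3}$$

Define

$$\gamma_\omega=\Sigma_\omega^{-1}\mathbb E\hat\delta_\omega,\qquad W_i^\circ=W_i+\psi_i^\top\gamma_{D_i},\qquad V=\sum_i(W_i^\circ)^2v_i,\qquad\bar V=\mathbb EV.$$

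The constant coordinate of $\Sigma_\omega\gamma_\omega=\mathbb E\hat\delta_\omega$ says that $\mathbb E\sum_{D_i=\omega}W_i^\circ=n$. Thus $\mathbb EW_1^\circ=2$ and $\bar V\gtrsim n$. Together with $|W_i^\circ-W_i|\le C$, this gives $\bar V\asymp\bar S$. Expanding the squares and applying Lemma 7.1 gives $\operatorname{Var}V\lesssim w^2\bar S$.

On $\mathcal G$ we have $|\widetilde V-V|\lesssim n\max_\omega|\hat\gamma_\omega-\gamma_\omega|$ and

$$\hat\gamma_\omega-\gamma_\omega=\hat\Sigma_\omega^{-1}\big\{\hat\delta_\omega-\mathbb E\hat\delta_\omega+(\Sigma_\omega-\hat\Sigma_\omega)\gamma_\omega\big\}.$$

Lemma 7.1 gives $\mathbb E|\hat\delta_\omega-\mathbb E\hat\delta_\omega|\lesssim\sqrt{\bar S}/n$. Also $\mathbb E\|\hat\Sigma_\omega-\Sigma_\omega\|\lesssim n^{-1/2}\le\sqrt{\bar S}/n$. This proves (B.2).

**Step 2: conditional approximation.** Write (3.1) as $T_1+T_2$, and define

$$n^2\sigma_n^2:=n\operatorname{Var}\tau(X)+\bar V\asymp\bar S .$$

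In the oracle case this gives $\sigma_n^2=\operatorname{Var}\hat\tau$.

By (B.2) and Markov's inequality, the event $\mathcal G\cap\{\widetilde V\ge\bar V/2\}$ has probability at least $1-C\epsilon_n$. Condition on a design in this event. By the Berry–Esseen theorem for independent summands and (B.1), the Kolmogorov distance from $T_2$ to $\mathcal N(0,\bar V)$ is at most

$$C\,\bar V^{-3/2}\sum_iW_i^3+|\widetilde V/\bar V-1| .$$

The term $T_1$ is determined by the design. Taking expectations, with Lemma 7.1 and (B.2), yields

$$\mathsf d_K\big(n(\hat\tau-\tau),\ T_1+\bar V^{1/2}G\big)\lesssim\epsilon_n,$$

where $G$ is an independent standard normal variable.

**Step 3: the remaining sum.** The variable $T_1+\bar V^{1/2}G$ has the law of

$$\sum_i\big\{\tau(X_i)-\tau+(\bar V/n)^{1/2}G_i\big\}.$$

These summands are i.i.d. Their standardized third absolute moment is bounded, because $\tau(\cdot)$ is bounded and $\bar V\gtrsim n$. The sum is therefore within $Cn^{-1/2}\lesssim\epsilon_n$ of $\mathcal N(0,n^2\sigma_n^2)$. ∎

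### B.2. Proof of Theorem 5.1

By Lemma 7.2, $\bar S/w^2$ dominates each of $n/w^2$, $\eta Mw$ and $Mw^{-\theta}$ up to a constant. It therefore also dominates their weighted geometric means. The upper bounds on $w$ give

$$n/w^2\gtrsim n\eta^2,\qquad Mw^{-\theta}\gtrsim M(M/n)^\theta.$$

In addition,

$$(n/w^2)^{1/3}(\eta Mw)^{2/3}=(n\eta^2M^2)^{1/3},\qquad(\eta Mw)^\beta(Mw^{-\theta})^{1-\beta}=M\eta^\beta .$$

Thus $\min\{1,\epsilon_n\}\lesssim N^{-1/2}$. Theorem 7.1 and $\mathsf d_K\le1$ finish the proof. ∎

### B.3. Proof of Theorem 5.2

**Step 1: the construction.** Translate so that $0$ is an interior point of $\mathbb X$. Fix $r_0>0$ with $B(0,2r_0)\subset\mathbb X$ and $g_{\max}|B(0,r_0)|\le1/2$. Step 4 imposes one more smallness condition on $r_0$, depending only on the fixed constants. We choose $c_0\le1/10$ last. Note that $n\ge1/c_0$.

Define $h$ and $\kappa$ as follows.

- Case I, $n\eta^2\ge M$. Here $N=n\eta^2$. Take $h=N$ and $\kappa=n\eta$.
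- Case II, $n\eta^2<M$. Here $N\le M$. Take $h=N/2$ and $\kappa=\min\{n,h/\eta\}$.

In both cases $h\ge1/2$, $\kappa\le n$ and $h/\kappa\in[\eta,1/2]$. Put

$$b=r_0(\kappa/n)^{1/m},\qquad O=B(0,b),\qquad w_*=\kappa/\max\{h,M\}.$$

Let $e=h/\kappa$ on $O$ and $e=1/2$ elsewhere. The expected number of units in $O$ is of order $\kappa$, and the expected number of treated units there is of order $h$.

Let $Y(\omega)=(2\omega-1)(1-\xi)$, where $\xi$ is standard exponential and independent of $(X,D)$. Then $\mu_0=\mu_1=0$, $\mathbb E\varepsilon^2=1$, $\mathbb E\varepsilon^4=9$ and $\mathbb P(D=\omega)\ge1/4$. This distribution belongs to $\mathcal P(n,M,\eta)$.

**Step 2: the variance.** We claim that

$$\bar S\lesssim hw_*^2.\tag{B.4}$$

We first check that, for $z\in\mathbb X$ and $r\le\Delta$,

$$\nu_\omega(B(z,r))\gtrsim nr^m\quad\text{if }\omega=0\text{ or }z\notin O.\tag{B.5}$$

For $\omega=0$ this follows from (A.1). For $z\notin O$ we need $|B(z,r)\cap\mathbb X\setminus O|\gtrsim r^m$, and there are three ranges of $r$.

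- If $r\le b/2$, either the ball misses $O$ and (A.1) applies, or it lies in $B(0,2b)$ and at least half of it is outside $O$.
- If $r\ge C_1b$ with $C_1$ large, subtract $|O|$ from (A.1).
- For intermediate $r$, use the bound at $r=b/2$.

By (B.5), the integral in (A.5) is $\lesssim M$ when $\omega=0$. When $\omega=1$, it is $\lesssim M+F(x)$, where

$$F(x):=n\int_OQ_1(x,z)\,dz .$$

Since $\sum_iK_i\le nM$, it follows that

$$M^2\bar S\lesssim nM^2+\int F^2\,d\nu_1.\tag{B.6}$$

We need three estimates on $F$:

$$\int F\,d\nu_1\lesssim M\kappa,\qquad F\lesssim\min\{\kappa,M\kappa/h\},\qquad F(x)\lesssim\kappa(M/\kappa)^\theta\ \text{ for }x\notin O.\tag{B.7}$$

The first holds because $\int Q_1(x,z)\,\nu_1(dx)\le\int_0^\infty\exp(-t/(8M))\,dt=8M$. The second follows from $Q_1\le1$ and $\nu_1(B(z,r))\gtrsim(h/\kappa)nr^m$. For $m=1$, the third follows from the second.

For the third estimate when $m\ge2$, measure lengths in units of $b$. Write $z=s\hat z$ with $0<s\le1$ and $|\hat z|=1$, and let $\varphi=|\hat z-x/|x||\le2$. For a unit vector $u$,

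$$|tu-z|^2=(t-s)^2+ts|u-\hat z|^2 .$$

Since $|x|\ge1$, this gives $|x-z|^2\ge(1-s)^2+s\varphi^2$. If $1<t\le1+s\varphi^2/8$ and $|u-\hat z|\le\varphi/2$, then $t\le3/2$ and

$$|tu-z|^2\le(1-s)^2+\big(\tfrac5{16}+\tfrac38\big)s\varphi^2\le|x-z|^2 .$$

All these points $tu$ lie in $\mathbb X\setminus O$, where $e=1/2$. They fill a volume of order $s\varphi^{m+1}$, so $\nu_1(B(z,|z-x|))\gtrsim\kappa s\varphi^{m+1}$. A spherical cap of radius $\varphi$ has measure $\lesssim\varphi^{m-1}$. Therefore

$$F(x)\lesssim\kappa\int_0^1s^{m-1}\int\exp\Big(-\frac{c\kappa s\varphi^{m+1}}M\Big)\,d\hat z\,ds\lesssim\kappa\int_0^1s^{m-1}\Big(\frac M{\kappa s}\Big)^\theta ds\lesssim\kappa\Big(\frac M\kappa\Big)^\theta.$$

This proves (B.7).

In Case I, (B.6) and the first two estimates give $\bar S\lesssim n+\kappa^2/h=2hw_*^2$.

In Case II, $w_*=\kappa/M$. Splitting the integral in (B.6) over $O$ and its complement gives

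$$\bar S\lesssim w_*^2\big\{nM^2/\kappa^2+h+M(M/\kappa)^\theta\big\}.$$

If $\kappa=n$, the first and third terms in braces are at most $M(M/n)^\theta\le N$. If $\kappa=N/(2\eta)$, they are $\lesssim N$ because

$$N^3\ge n\eta^2M^2,\qquad N^{1+\theta}\ge M^{1+\theta}\eta^\theta.$$

This proves (B.4).

**Step 3: the Lyapunov ratio.** Let $I=\{i:D_i=1,\ |X_i|\le b/2\}$. Its cardinality is binomial with mean of order $h\ge1/2$, so $\mathbb E(\#I)^4\lesssim h^4$.

Let $|x|\le b/2$ and $|z-x|\le r:=c_2b\min\{1,M/h\}^{1/m}$. For a small constant $c_2\le1/4$, the ball $B(z,|z-x|)$ lies in $O$ and has $\nu_1$-mass at most $M/2$. By (A.4),

$$\mathbb E_{x,1}K_1\gtrsim nr^m\asymp Mw_* .$$

Hence $\mathbb E\sum_{i\in I}W_i\gtrsim hw_*$.

Put $L=\sum_iW_i^3/S^{3/2}\le1$. Hölder's inequality gives $\sum_{i\in I}W_i\le(\#I)^{2/3}L^{1/3}S^{1/2}$. Applying it again, with (B.4),

$$hw_*\lesssim\big(\mathbb E(\#I)^4\big)^{1/6}(\mathbb EL)^{1/3}\bar S^{1/2}\lesssim h^{7/6}w_*(\mathbb EL)^{1/3}.$$

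Thus $\mathbb EL\gtrsim h^{-1/2}\asymp N^{-1/2}$.

In the oracle case, $n(\hat\tau-\tau)=\sum_iW_i(1-\xi_i)$. Lemma A.2, applied given the design, proves the theorem.

**Step 4: the least squares case.** If both groups have at least $M$ units, then

$$\hat\delta_\omega=\frac1n\sum_{D_a\ne\omega}\frac1M\sum_{j\in\mathcal J(a)}(\psi_a-\psi_j).$$

The map $\psi$ is Lipschitz on $\mathbb X$, and the constant in (B.3) does not depend on $r_0$. So there is $r_1>0$, independent of $r_0$, with the following property. On $\mathcal G$, if every unit has $M$ matches within distance $2r_1$, then $|\widetilde W_i-W_i|\le1/2$ for all $i$.

Cover $\mathbb X$ by finitely many balls of radius $r_1$ centered in $\mathbb X$. By (A.1), each has probability at least some $c_3>0$. Require $g_{\max}|B(0,r_0)|\le c_3/2$ and $c_0\le c_3/8$. Each covering ball then contains, in expectation, at least $c_3n/4\ge2M$ units of each label.

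By Hoeffding's inequality, outside an event of probability $C\exp(-cn)$, the event $\mathcal G$ occurs and each covering ball contains at least $M$ units of each label. In that case $W_i/2\le\widetilde W_i\le3W_i/2$ for all $i$. Identity (3.1) and Lemma A.2 now give

$$\mathbb P(\hat\tau>\tau)\ge\tfrac12+c\,\mathbb EL-C\exp(-cn).$$

Since $N\le n$ and $n\ge1/c_0$, the last term is absorbed when $c_0$ is small enough. ∎

## Appendix C. Proof of Theorem 6.1

Given the data, $n(\hat\tau^{\rm boot}-\hat\tau)$ is centered normal with variance

$$\hat s^2=\sum_i(\hat d_i-\bar d)^2+\sum_i\widetilde W_i^2\hat\varepsilon_i^2 .$$

This law is symmetric about zero, so the lower bound follows from Theorem 5.2.

For the upper bound we may assume $n\ge10$, and we use the notation of Appendix B.1. Let $s=n\sigma_n\asymp\sqrt{\bar S}$. Define $s_0^2$ like $\hat s^2$, with $\tau(X_i)$ and $\varepsilon_i$ in place of $\hat d_i$ and $\hat\varepsilon_i$.

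The first sum in $s_0^2$ differs from $n\operatorname{Var}\tau(X)$ by $O(\sqrt n)$ in $L^1$. Given a design in $\mathcal G$, the second sum has mean $\widetilde V$ and variance at most $C\sum_iW_i^4$. By Lemma 7.1 and (B.2),

$$\mathbb E\big[|s_0^2/s^2-1|\mathbf 1_{\mathcal G}\big]\lesssim\epsilon_n .$$

In the oracle case $\hat s=s_0$. In the least squares case, on $\mathcal G$,

$$\hat\mu_\omega-\mu_\omega=\psi^\top\hat\Sigma_\omega^{-1}\frac1n\sum_{D_i=\omega}\psi_i\varepsilon_i .$$

Hence $\mathsf E:=\max_\omega\sup_{\mathbb X}|\hat\mu_\omega-\mu_\omega|$ satisfies $\mathbb E[\mathsf E^2\mathbf 1_{\mathcal G}]\lesssim1/n$. The triangle inequality in $\mathbb R^{2n}$ gives $|\hat s-s_0|\lesssim\sqrt S\,\mathsf E$ on $\mathcal G$. By Cauchy–Schwarz, in both cases,

$$\mathbb E\big[|\hat s/s-1|\mathbf 1_{\mathcal G}\big]\lesssim\epsilon_n+n^{-1/2}\lesssim\epsilon_n .$$

Finally, (B.1) and Theorem 7.1 give

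$$\mathbb E\,\mathsf d^{\rm boot}\le\mathsf d_K\big(\hat\tau-\tau,\mathcal N(0,\sigma_n^2)\big)+\mathbb P(\mathcal G^c)+\mathbb E\big[|\hat s/s-1|\mathbf 1_{\mathcal G}\big]\lesssim\epsilon_n .$$

Since $\mathsf d^{\rm boot}\le1$, and $\min\{1,\epsilon_n\}\lesssim N^{-1/2}$ by Appendix B.2, the theorem follows. ∎
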